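\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{open}{Open Question}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dep}{depth}

\begin{document}
\title{How Often Can a Repeated Assignment Be Fair?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Every day, $n$ ranked items are handed to $n$ players, one item per player. Adams and Segal-Halevi showed that, for large $n$, no latin square keeps the cumulative allocation ordinally proportional up to one item (PROP1) on all $n$ days. We ask on \emph{how many} of the days it can be fair.

For every fixed $c\geq 2$, we prove that the largest possible number of ordinally PROP$c$ days is $(\log n)^{2c-o(1)}$. Thus each additional item of tolerance raises the exponent by exactly two. PROP1 breaks this pattern: the largest number of ordinally PROP1 days is only $(\log n)^{1+o(1)}$.

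We also consider a set of days that is prescribed in advance. For every such set we determine, up to an absolute constant factor, the smallest $c$ for which some latin square is ordinally PROP$c$ on all of its days.
\end{abstract}

\section{Introduction}
The $n$ nurses of a ward rotate among $n$ daily duties, some more pleasant than others. From time to time the rota is audited, and the auditor checks that every nurse has so far received a fair share, give or take $c$ duties. The head nurse knows the audit dates when she writes the rota. How many audits can a rota pass?

Adams and Segal-Halevi \cite{AS} studied the case in which there is an audit every day. Their rotas are latin squares, and their fairness notion is ordinal proportionality up to $c$ items (PROP$c$). They found that daily PROP1 is attainable for $n\leq 12$, but that the balance condition behind it cannot hold for $n>108$. Their obstruction involves only days $2$, $3$ and $4$. It therefore says almost nothing about how many of the $n$ days can be fair, or about which ones.

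Let $f_c(n)$ be the maximum, over all $n\times n$ latin squares, of the number of days after which the cumulative allocation is ordinally PROP$c$. We determine the exponent of $f_c(n)$, as a power of $\log n$, for every $c$.

\begin{theorem}\label{thm:main}
For every fixed integer $c\geq 2$, as $n\to\infty$,
\[
\Omega\bigl((\log n/\log\log n)^{2c}\bigr)\ \leq\ f_c(n)\ \leq\ O\bigl((\log n)^{2c}\bigr).
\]
The implied constants depend on $c$.
\end{theorem}

\begin{theorem}\label{thm:one}
$\floor{\log_2 n}+1\leq f_1(n)\leq O(\log n\,\log\log n)$.
\end{theorem}

So the exponents for $c=1,2,3,4,\ldots$ are
\[
1,\ 4,\ 6,\ 8,\ \ldots
\]
The upper bounds hold for all sequences of $n$ daily assignments, whether or not they form a latin square.

The factor two comes from nesting. Fair days can be arranged in groups, groups of groups, and so on. Each level of nesting multiplies their number by roughly $\log n$, and we show that it costs, asymptotically, exactly half an item. A construction with $2c$ levels is thus on the borderline, and lower-order terms decide whether it fits within $c$ items. It fits when $c\geq2$, and it does not when $c=1$.

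Section~\ref{sec:setting} contains the definitions. The constructions are in Sections~\ref{sec:doubling} and~\ref{sec:blocks}, and the upper bounds are in Sections~\ref{sec:clusters} and~\ref{sec:rigid}. Section~\ref{sec:depth} treats an arbitrary prescribed set of audit days. Open questions and earlier work, including the ideas we borrow from discrepancy theory, are discussed in Sections~\ref{sec:open} and~\ref{sec:related}.

\section{Setting}\label{sec:setting}
We use the model of \cite{AS}. Players and items are both numbered by $[n]=\{1,\ldots,n\}$, and smaller items are better. A \emph{repeated assignment} is a finite sequence of bijections between players and items, one for each \emph{day}. It is a \emph{latin square} if it has $n$ days and gives each player each item once. The multiset of items that player $i$ receives on days $1,\ldots,t$ is her \emph{bundle} $Z_i^t$.

\begin{definition}
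Day $t$ is \emph{ordinally PROP$c$} if the following holds for every player $i$ and every additive valuation with $v_1>\cdots>v_n$. By exchanging at most $c$ item copies of $Z_i^t$ for equally many copies held by other players, $i$ can reach a value of at least $\frac tn\sum_j v_j$.
\end{definition}

From now on we omit the word ``ordinally''. For $0\leq k\leq n$, let $F_i(t,k)$ be the number of elements of $Z_i^t$ that are at most $k$. The \emph{deficit} of player $i$ is
\[
e_i(t,k):=tk/n-F_i(t,k).
\]
The next lemma recasts the balance conditions of \cite{AS} in these terms.

\begin{lemma}\label{lem:deficit}
Day $t$ is PROP$c$ if and only if $e_i(t,k)\leq c$ for all $i$ and $k$.
\end{lemma}
\begin{proof}
Consider a bundle of $t$ items, $F(k)$ of which are at most $k$. Its value exceeds the proportional share by $\sum_{k<n}(v_k-v_{k+1})(F(k)-tk/n)$.

An exchange raises $F(k)$ by at most $c$. So if $e_i(t,k)>c$, then PROP$c$ fails when $v_k-v_{k+1}=1$ and the other differences are small enough.

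Conversely, suppose all deficits are at most $c$. Pool $Z_i^t$ with the $c$ best copies held by others (all of them, if there are fewer), and keep the $t$ best copies in the pool. The new bundle has $F(k)=\min\{t,\,F_i(t,k)+c,\,tk\}\geq tk/n$ for all $k$.
\qed\end{proof}

As $e_i(t,0)=e_i(t,n)=0$, we may extend $e_i(t,\cdot)$ to all integers with period $n$. We write $\E_i$ for the average over the players. Every item is assigned once a day, so
\begin{equation}\label{eq:mean}
\E_i\, e_i(t,k)=0,\qquad e_i(t,k)\equiv tk/n\pmod 1 .
\end{equation}
Moreover, for $0\leq s\leq t$ and $k\leq k'$,
\begin{equation}\label{eq:box}
\bigl[e_i(t,k')-e_i(s,k')\bigr]-\bigl[e_i(t,k)-e_i(s,k)\bigr]=\frac{(t-s)(k'-k)}{n}-N_i .
\end{equation}
Here $N_i$ counts the pairs $(u,j)\in(s,t]\times(k,k']$ such that $i$ receives item $j$ (modulo $n$) on day $u$, and $\E_iN_i=(t-s)(k'-k)/n$.

We use two classical facts besides the marriage theorem. A bipartite multigraph of maximum degree $d$ has a proper edge-colouring with $d$ colours (K\H{o}nig \cite{Konig}). A repeated assignment in which no player gets the same item twice can be extended to a latin square (M.~Hall \cite{Hall}).

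\section{Fairness on a Few Days: Doubling}\label{sec:doubling}
We begin with a standard form of flow rounding; compare \cite{NW}.

\begin{lemma}\label{lem:split}
Let $G$ be a $d$-regular bipartite graph between the players and the items, and let $0<a<d$ be an integer. Then $G$ has an $a$-regular spanning subgraph in which, for all $i$ and $k$, the number of edges from $i$ to $[k]$ is $a/d$ times that number in $G$, rounded up or down.
\end{lemma}
\begin{proof}
For each player $i$, form a directed path from a common source through nodes $(i,n),(i,n-1),\ldots,(i,1)$. For each edge $ik$ of $G$, add an arc from $(i,k)$ to item $k$. Join every item to a sink. Sending $a/d$ units through each arc that represents an edge defines a flow, in which all source arcs and sink arcs carry $a$. By flow integrality, there is an integral flow that rounds the value on every arc up or down. Take the edges that it uses.
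\qed\end{proof}

The lemma lets us build a latin square by \emph{fixing} its days in any order. Initially days $0$ and $n$ are fixed. For any two consecutive fixed days $s<u$ we keep a $(u-s)$-regular graph, consisting of the player--item pairs to be used on the days in $(s,u]$. These graphs partition $K_{n,n}$, and they determine all deficits on fixed days. To fix a day $t\in(s,u)$, we split the graph by Lemma~\ref{lem:split} with $a=t-s$. With $\lambda=(t-s)/(u-s)$, this gives
\begin{equation}\label{eq:interp}
\bigl|e_i(t,k)-(1-\lambda)e_i(s,k)-\lambda e_i(u,k)\bigr|<1 .
\end{equation}
When all days are fixed, we have a latin square.

\begin{proposition}\label{prop:doubling}
For every $n$, some latin square is PROP1 on all days $2^j\leq n$.
\end{proposition}
\begin{proof}
Fix the powers of two in decreasing order, and then the remaining days. The largest power $t$ satisfies $F_i(t,k)\geq\floor{tk/n}$. This inequality passes from $2t$ to $t$, because $F_i(t,k)\geq\floor{F_i(2t,k)/2}\geq\floor{\floor{2tk/n}/2}=\floor{tk/n}$.
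\qed\end{proof}

This is the lower bound of Theorem~\ref{thm:one}.

\section{Fairness on Many Days: Nested Blocks}\label{sec:blocks}
The lower bound of Theorem~\ref{thm:main} is the case $r=2c$ of the following result.

\begin{proposition}\label{prop:construct}
Fix an integer $r\geq2$. For all large $n$, there is a latin square with $\Omega((\log n/\log\log n)^r)$ days on which all deficits are at most $r/2$ if $r\geq3$, and at most $1+o(1)$ if $r=2$.
\end{proposition}

The idea is to repeat a short schedule many times. Before each repetition we insert a much longer stretch of days, in which every player is compensated in advance for the deficit that she is about to incur. Compensation comes in whole items, and rounding it up wastes half an item on average.

Throughout this section, $m\geq4$ is an integer and
\begin{gather*}
\varepsilon=\frac1{6rm},\qquad K=2(r+2)m^r,\qquad A=2K+2r+1,\\
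\rho=6A^2/\varepsilon,\qquad H=(\rho+2)^{rm}.
\end{gather*}
We assume that $n\geq H^3$. For fixed $r$, the integer $\rho$ is polynomial in $m$, so we can take $m=\Theta(\log n/\log\log n)$. Note that $2H^2/n\leq\varepsilon$ and $\varepsilon^2n\geq n^{2/3}$.

\begin{definition}
A \emph{filler} is a repeated assignment of some length $g\geq1$ that satisfies $F_i(g,k)\leq gk/n+r+2$ for all $i$ and $k$.

The \emph{block of level $0$} is the empty repeated assignment, with day $0$ \emph{marked}. For $0\leq\ell<r$, a \emph{block of level $\ell+1$} is a concatenation $G_1B_1\cdots G_mB_m$ of length less than $(\rho+2)^{(\ell+1)m}$. Here the $G_j$ are fillers, and the $B_j$ are copies of one block of level $\ell$, possibly with the players renamed. Its marked days are those of the copies $B_j$, shifted to their new positions.
\end{definition}

A block of level $\ell\geq1$ has $m^\ell$ marked days, including its last day, and each of them is the last day of a filler. The block is a concatenation of at most $m+\cdots+m^r\leq 2m^r$ fillers. Hence all deficits at the end of any of its fillers are at least $-K$, and the same is true of a partly built block. For a block, we write
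\[
w_i(k):=\max\{e_i(t,k): t\text{ is marked}\}.
\]

The main step builds the next level so that the deficits of each player $i$ stay below a prescribed allowance $z_i$.

\begin{lemma}[Compensation lemma]\label{lem:chain}
Let $B$ be a block of level $\ell<r$. Suppose that $z_1,\ldots,z_n\in[0,r]$ satisfy:
\begin{itemize}
\item[(a)] $\E_i\ceil{\varphi+w_i(k)-z_i}\leq\varphi-\varepsilon$ for all $k$ and all $\varphi\in\frac1n\mathbb Z$;
\item[(b)] $\E_i\max\{0,\ceil{\varphi+\varepsilon-z_i}\}\leq\varphi$ for all nonnegative $\varphi\in\frac1n\mathbb Z$;
\item[(c)] at least $n/4$ players $i$ have $z_i\geq\max_{j,k}w_j(k)$.
\end{itemize}
Then there is a block of level $\ell+1$ in which $e_i(t,k)\leq z_i$ for all $i$, all $k$, and all marked days $t$.
\end{lemma}
\begin{proof}
We append a filler and a copy of $B$, $m$ times. Let $P$ be the part built so far, let $p$ be its length, and let $d_i(k)$ be the deficits at its end. Inductively, $-K\leq d_i(k)\leq z_i$. Let $b$ be the length of $B$, and put
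\[
S=p+b+1,\qquad g=\rho S,\qquad h=\ceil{An/g},\qquad \eta=\varepsilon/(3A).
\]
The next filler will have length $g$. Each round multiplies $S$ by at most $\rho+2$. This gives the required bound on the final length, and shows that $g\leq H\leq n$. Consequently $h\leq 2An/g$, and so
\begin{equation}\label{eq:h}
gh/n\geq A,\qquad Sh/n\leq\eta .
\end{equation}

\paragraph{\textbf{Step 1: Renaming the players.}}
Call the items above $n-h$ \emph{bottom items}. Let $U$ and $V$ be the sets of players who get a bottom item in $B$ and in $P$, respectively. By \eqref{eq:h}, $|U|+|V|\leq\eta n\leq n/8$. So we can choose $|U|$ players outside $U\cup V$ who satisfy the inequality in (c), and swap their roles in $B$ with those of the players in $U$. Call the resulting copy $\tilde B$, and its maximal deficits $\tilde w_i(k)$. These lie in $[-K,r]$.

We claim that
\begin{equation}\label{eq:bottom}
d_i(k)+\tilde w_i(k)\leq z_i\qquad\text{for } n-h\leq k\leq n .
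\end{equation}
Indeed, if $i$ gets no bottom item in $\tilde B$, then $\tilde w_i(k)\leq0$. Otherwise $i$ is one of the chosen players, so $d_i(k)\leq0$ and $\tilde w_i(k)\leq z_i$.

At most $2\eta n$ players changed roles, and each of their terms in (a) changed by at most $A$. Hence, for all $k$ and all $\varphi\in\frac1n\mathbb Z$,
\begin{equation}\label{eq:a}
\E_i\ceil{\varphi+\tilde w_i(k)-z_i}\leq\varphi-\varepsilon/3 .
\end{equation}

\paragraph{\textbf{Step 2: Computing the demands.}}
For $0\leq k\leq n$, define
\[
q_i(k)=\ceil{gk/n+d_i(k)+\tilde w_i(k)-z_i},\qquad L_i(k)=\max\{0,q_i(0),\ldots,q_i(k)\}.
\]
Suppose the filler gives $i$ at least $L_i(k)$ of the top $k$ items, for every $k$. Then her deficits on the marked days of the appended copy $\tilde B$ are at most $z_i$, as required. Note that $L_i(0)=0$ and
\begin{equation}\label{eq:q}
gk/n-2K-r\ \leq\ q_i(k)\ \leq\ \ceil{gk/n}+r .
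\end{equation}

No player demands more than $g$ items. For $k\leq n-h$, the inequality $q_i(k)\leq g$ follows from \eqref{eq:h} and \eqref{eq:q}. For larger $k$ it follows from \eqref{eq:bottom}.

Next we show that the total demand never exceeds the supply:
\begin{equation}\label{eq:supply}
\E_iL_i(k)\leq gk/n .
\end{equation}

\underline{Case \#1:} $k\leq h$. For $y\leq k$ we have $d_i(y)+\tilde w_i(y)\leq Sy/n\leq\varepsilon$. So $L_i(k)\leq\max\{0,\ceil{gk/n+\varepsilon-z_i}\}$, and (b) gives \eqref{eq:supply}.

\underline{Case \#2:} $k>h$. By \eqref{eq:h}, \eqref{eq:q} and the choice of $A$, we have $q_i(k)\geq0$, and $q_i(y)\leq q_i(k)$ for all $y\leq k-h$. Let $N_i$ be the number of items in $(k-h,k]$ that $i$ gets in $P$ and $\tilde B$ together, counted with multiplicity. By \eqref{eq:box}, $q_i(y)\leq q_i(k)+N_i$ for $k-h<y\leq k$. Therefore $L_i(k)\leq q_i(k)+N_i$, where $\E_iN_i\leq\eta\leq\varepsilon/3$.

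Now $d_i(k)$ equals $pk/n$ minus an integer whose average is $pk/n$. Taking this integer out of the ceiling and applying \eqref{eq:a} with $\varphi=(g+p)k/n$ gives $\E_iq_i(k)\leq gk/n-\varepsilon/3$. This proves \eqref{eq:supply}.

\paragraph{\textbf{Step 3: Meeting the demands.}}
Reset $L_i(n):=g$. Each $L_i$ is still nondecreasing and satisfies $L_i(k)\leq\ceil{gk/n}+r$, and \eqref{eq:supply} still holds.

Take $g$ copies of each item, and give each player $i$ slots numbered $1,\ldots,g$. Her slot $j$ \emph{accepts} item $x\in[n]$ if
\[
L_i(x-1)<j\leq\ceil{gx/n}+r+1 .
\]
The items accepted by a slot form an interval. It is nonempty, as it contains the least $x$ with $L_i(x)\geq j$. So, to match the slots to the copies by the marriage theorem, it suffices to check that at most $g(k-y)$ slots have their interval inside $(y,k]$, for all $0\leq y<k\leq n$.

For $y=0$ the number of such slots is $\sum_iL_i(k)$, which is at most $gk$ by \eqref{eq:supply}. For $y\geq1$, such a slot satisfies $\ceil{gy/n}+r+1<j\leq\ceil{gk/n}+r$, so each player has at most $g(k-y)/n$ of them. The matching therefore exists.

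It gives $i$ at least $L_i(k)$ and at most $gk/n+r+2$ of the top $k$ items. It also defines a $g$-regular multigraph between players and items, which K\H{o}nig's theorem splits into $g$ daily assignments. These form the filler.
\qed\end{proof}

It remains to choose the allowances. We spread them evenly over an interval of length one, so that rounding up wastes half an item whatever the value of $\varphi$.

Let $\Theta_n=\{0,\frac1n,\ldots,\frac{n-1}n\}$. Hermite's identity says that, for every real $u$,
\begin{equation}\label{eq:hermite}
\frac1n\sum_{\theta\in\Theta_n}\ceil{u-\theta}=\frac{\ceil{nu}}n .
\end{equation}
Call a block \emph{$a$-good} if there is a bijection $i\mapsto\theta_i$ from the players to $\Theta_n$ such that $w_i(k)\leq a+\theta_i$ for all $i$ and $k$. Define
\[
a_0=0,\qquad a_{\ell+1}=a_\ell+\frac12-\frac1{2m^\ell}+3\varepsilon .
\]

\begin{lemma}\label{lem:good}
For $0\leq\ell\leq r-1$, there is an $a_\ell$-good block of level $\ell$.
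\end{lemma}
\begin{proof}
The block of level $0$ has $w_i(k)=0$. Suppose that $B$ is an $a_\ell$-good block of level $\ell\leq r-2$, and put $\nu=m^\ell$.

We first show that the players cannot all use up their allowances at the same $k$. The number $a_\ell+\theta_i-w_i(k)$ is nonnegative. By \eqref{eq:mean}, it is congruent modulo $1$ to $a_\ell+\theta_i-tk/n$ for one of the $\nu$ marked days $t$. Hence, for $0<y\leq1$, it is less than $y$ for at most $\nu(yn+1)$ players. Its average is thus at least $\int_0^{1/\nu}(1-\nu y-\nu/n)\,dy=\frac1{2\nu}-\frac1n$. It follows that
\begin{equation}\label{eq:saving}
\E_iw_i(k)\leq a_\ell+\frac12-\frac1{2\nu}+\frac1n=a_{\ell+1}-3\varepsilon+\frac1n .
\end{equation}

Choose a uniformly random bijection $i\mapsto\theta'_i$ onto $\Theta_n$, and put $z_i=a_{\ell+1}+\theta'_i\in[0,r]$. We check the conditions of Lemma~\ref{lem:chain}.

For (a), equations \eqref{eq:hermite} and \eqref{eq:saving} show that the left-hand side has expectation at most $\varphi-3\varepsilon+2/n\leq\varphi-2\varepsilon$. Exchanging two values of $\theta'$ changes it by at most $2/n$. By Azuma's inequality for random permutations \cite{McD}, it exceeds its expectation by more than $\varepsilon$ with probability at most $\exp(-\varepsilon^2n/8)$. Only $k$ modulo $n$ and $\varphi$ modulo $1$ matter, so there are $n^2$ conditions. As $n^2\exp(-\varepsilon^2n/8)<1$, some $\theta'$ satisfies them all.

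For (b), since $a_{\ell+1}\geq\varepsilon$, the $i$-th term is at most $\ceil{\varphi-\theta'_i}$. By \eqref{eq:hermite}, the average of these numbers is $\varphi$.

Condition (c) is trivial for $\ell=0$. For $\ell\geq1$ we have $a_{\ell+1}\geq a_\ell+3/8$, so every player with $\theta'_i\geq5/8$ qualifies.

Lemma~\ref{lem:chain} now yields an $a_{\ell+1}$-good block of level $\ell+1$.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:construct}]
Take an $a_{r-1}$-good block of level $r-1$. For the last level, give all players the same allowance $z=a_{r-1}+1+2\varepsilon\leq r$. Conditions (b) and (c) of Lemma~\ref{lem:chain} are immediate. For (a), the $i$-th term is at most $\ceil{\varphi-2\varepsilon-(1-\theta_i)}$. As $1-\theta_i-1/n$ runs through $\Theta_n$, the average is at most $\varphi-2\varepsilon$ by \eqref{eq:hermite}.

We obtain a block of length less than $H$, with $m^r$ marked days on which all deficits are at most $z$. If $r=2$, then $z=1+5\varepsilon$. If $r\geq3$, then $a_{r-1}$ includes the saving $\frac1{2m}=3r\varepsilon$ made in passing from $a_1$ to $a_2$, and so
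\[
z\leq\frac{r-2}2-\frac1{2m}+3(r-1)\varepsilon+1+2\varepsilon=\frac r2-\varepsilon .
\]

Finally we turn the block into a latin square. Partition the items into intervals whose sizes are between $H$ and $2H$. For each interval $I$, join a day to a player if she gets an item of $I$ on that day. In this bipartite graph, days have degree $|I|$ and players have degree at most $H\leq|I|$. Colour its edges properly with the items of $I$, and reassign these items according to the colours. Every day is still a bijection, and now no player gets an item twice.

The deficits at $k=0$ and at the right endpoints of the intervals are unchanged. By \eqref{eq:box}, all deficits on marked days are therefore at most $z+2H^2/n\leq z+\varepsilon$. M.~Hall's theorem completes the latin square.
\qed\end{proof}

\section{Too Many Fair Days: Clusters}\label{sec:clusters}
We now show that nesting is unavoidable in a large set of days, and that every level of it costs almost half an item. In this section and the next, we consider an arbitrary repeated assignment of $n$ days.

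\begin{definition}
The \emph{$M$-halo} of a nonempty set $Q$ of days is the interval $[\min Q-M\diam Q,\ \max Q+M\diam Q]$. An \emph{$(m,M)$-cluster of depth $0$} is a single day. An \emph{$(m,M)$-cluster of depth $r+1$} is a union of $m$ such clusters of depth $r$ whose $M$-halos are pairwise disjoint. We abbreviate ``$(M,M)$-cluster'' to \emph{$M$-cluster}.
\end{definition}

\begin{lemma}\label{lem:count}
Fix integers $M\geq2$ and $r\geq0$. If $T\subseteq[n]$ contains no $M$-cluster of depth $r+1$ and diameter at most $n/M$, then $|T|=O((\log n)^r)$.
\end{lemma}
\begin{proof}
By cutting $[n]$ into $M$ intervals, we may assume that $T$ contains no $M$-cluster of depth $r+1$ at all. For $r=0$ this means that $|T|<M$.

Let $r\geq1$. Among the halos of the depth-$r$ clusters in $T$, no $M$ are pairwise disjoint. Since they are intervals, there is a nonempty set $X\subseteq[n]$ of at most $M$ points that meets them all.

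For each $j\geq0$, the days whose distance from $X$ lies in $[2^j,2^{j+1})$ can be partitioned into at most $2M$ intervals of diameter less than $2^j$. Cut each of these into at most $M$ pieces of diameter less than $2^j/M$. There are $O(\log n)$ pieces in all. The halo of a subset of a piece misses $X$, so no piece contains a depth-$r$ cluster from $T$. By induction, each piece contains $O((\log n)^{r-1})$ days of $T$.
\qed\end{proof}

The half item comes from the following observation: if some numbers are well spread modulo $1$, then their maximum exceeds their mean by almost $1/2$. Write $\chi(u)=\exp(2\pi\sqrt{-1}\,u)$.

\begin{lemma}\label{lem:weyl}
For every $\varepsilon>0$ there is an integer $R$ such that, for all $m\geq1$ and all reals $x_1,\ldots,x_m$,
\[
\max_jx_j-\frac1m\sum_jx_j\ \geq\ \frac12-\varepsilon-R\sum_{h=1}^R\Bigl|\frac1m\sum_j\chi(hx_j)\Bigr| .
\]
\end{lemma}
\begin{proof}
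The fractional-part function has continuous periodic minorants with mean arbitrarily close to $1/2$. By the Weierstrass theorem, it also has a minorant that is a real trigonometric polynomial $P(u)=\sum_hp_h\chi(hu)$ with $p_0\geq1/2-\varepsilon$. Let $R$ exceed both the degree of $P$ and $2\max_h|p_h|$. With $x=\max_jx_j$, we have $x-x_j\geq P(x-x_j)$. Now average over $j$.
\qed\end{proof}

Let $\E$ denote the average over both the player $i$ and the residue $k$ modulo $n$. For a nonempty set $Q$ of days, define
\[
w_Q(i,k)=\max_{t\in Q}e_i(t,k),\qquad u_Q(i,k)=w_Q(i,k)-e_i(\min Q,k),
\]
and let $\mu(Q)=\E\,w_Q$. A single day has $\mu=0$. By \eqref{eq:box}, for every integer $s\geq0$,
\begin{equation}\label{eq:slow}
\E\,|u_Q(i,k+s)-u_Q(i,k)|\leq 2s\diam(Q)/n .
\end{equation}

\begin{lemma}[Half-item lemma]\label{lem:gain}
For every $\varepsilon>0$ there is an $M_0$, depending only on $\varepsilon$, such that the following holds for all $M\geq M_0$. Every $M$-cluster $Q$ of depth $r$ and diameter at most $n/M$ satisfies $\mu(Q)\geq r(1/2-\varepsilon)$.
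\end{lemma}
\begin{proof}
We use induction on $r$. Let $Q_1,\ldots,Q_M$ be the parts of $Q$ from left to right, and write $w_a$, $u_a$, $D_a$ for $w_{Q_a}$, $u_{Q_a}$, $\diam Q_a$. Take $R$ from Lemma~\ref{lem:weyl} for $\varepsilon/2$.

Fix $a<b$ and $h\in[R]$, and let $d=\min Q_b-\min Q_a$. Then $M(D_a+D_b)\leq d\leq n/M$. By \eqref{eq:mean},
\[
Y(i,k):=\chi\bigl(h(w_b-w_a)\bigr)=\chi(hdk/n)\,\chi\bigl(h(u_b-u_a)\bigr).
\]
Shift $k$ by $s=\floor{n/(2hd)}$. This almost negates the first factor, since $|hds/n-1/2|\leq h/M$. By \eqref{eq:slow}, it hardly changes the second factor on average. More precisely,
\begin{align*}
2|\E\, Y|&\leq\E\,|Y(i,k)+Y(i,k+s)|\\
&\leq\frac{2\pi h}M+\frac{4\pi hs(D_a+D_b)}n\ \leq\ \frac{2\pi(R+1)}M .
\end{align*}
Expanding the square, we get $\E\,\bigl|\frac1M\sum_a\chi(hw_a)\bigr|^2\leq(1+\pi(R+1))/M$.

Apply Lemma~\ref{lem:weyl} to $w_1,\ldots,w_M$ at each $(i,k)$, and average. By the Cauchy--Schwarz inequality,
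\[
\mu(Q)\geq\frac1M\sum_a\mu(Q_a)+\frac12-\frac\varepsilon2-R^2\sqrt{\frac{1+\pi(R+1)}M}.
\]
For large $M$ the last term is at most $\varepsilon/2$, and the induction step follows.
\qed\end{proof}

\begin{proposition}\label{prop:upper}
Fix a real $\beta>0$. In a repeated assignment of $n$ days, the number of days on which all deficits are at most $\beta$ is $O((\log n)^{\floor{2\beta}})$.
\end{proposition}
\begin{proof}
Let $r=\floor{2\beta}$, and choose $\varepsilon>0$ with $(r+1)(1/2-\varepsilon)>\beta$. Every set $Q$ of such days has $\mu(Q)\leq\beta$. By Lemma~\ref{lem:gain}, for a suitable constant $M$ these days contain no $M$-cluster of depth $r+1$ and diameter at most $n/M$. Apply Lemma~\ref{lem:count}.
\qed\end{proof}

Theorem~\ref{thm:main} follows from Lemma~\ref{lem:deficit} and Propositions~\ref{prop:construct} and~\ref{prop:upper}. The two propositions also cover fractional tolerances.

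\begin{corollary}\label{cor:real}
For every fixed real $\beta>1$, the largest number of days of a latin square on which all deficits are at most $\beta$ is $(\log n)^{\floor{2\beta}-o(1)}$.
\end{corollary}

\section{Fairness up to One Item: Rigidity}\label{sec:rigid}
By Corollary~\ref{cor:real}, a tolerance slightly above $1$ allows almost $(\log n)^2$ fair days. We now show that a tolerance of exactly $1$ does not. Put $\tau(t)=\min\{t,n-t\}/n$. The next lemma says that, when $\tau(t)$ is small, nearby PROP1 days must be spaced very unevenly.

\begin{lemma}\label{lem:rigid}
There are absolute constants $m\in\mathbb N$ and $\delta>0$ with the following property. Let $0<\tau\leq1/2$, and let $t_1<\cdots<t_{2m}$ be PROP1 days with $\tau/2<\tau(t_j)\leq\tau$ for all $j$. If $D:=t_{2m}-t_1\leq\delta\tau n$, then
\[
t_{m+1}-t_m\leq64m\tau D .
\]
\end{lemma}
\begin{proof}
Take $R$ from Lemma~\ref{lem:weyl} for $\varepsilon=1/32$. Let $m=(64R^2)^2$ and $\delta=\min\{1/32,1/R\}$. Call $t_1,\ldots,t_m$ the \emph{early group}, and the other $m$ days the \emph{late group}.

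\paragraph{\textbf{Step 1: A rank at which both groups are spread out.}}
Apply Lemma~\ref{lem:weyl} to the deficits $e_i(t_j,k)$ of one group, and to their negatives. By \eqref{eq:mean}, their maximum minus their minimum is at least
\[
\frac{15}{16}-2R\sum_{h=1}^R\Bigl|\frac1m\sum_{j\text{ in the group}}\chi(ht_jk/n)\Bigr| .
\]
The subtracted term does not depend on $i$. Since $RD<n$, each of the absolute values has mean square $1/m$ over $k\in[n]$. So the subtracted terms of the two groups have total mean at most $4R^2/\sqrt m=1/16$. Hence there is a $k_0$ at which, for every player, the deficits of each group span a range of at least $7/8$.

\paragraph{\textbf{Step 2: Ranks at which there is almost no surplus.}}
Call $k$ \emph{tight} for $t_j$ if the fractional part of $t_jk/n$ lies in $(0,\tau]$. In that case \eqref{eq:mean} and $e_i(t_j,k)\leq1$ force $e_i(t_j,k)\leq\tau$ for all $i$. As the deficits average to zero,
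\[
\E_i\max\{0,-e_i(t_j,k)\}\leq\tau .
\]
When $k$ increases, $t_jk/n$ moves around the circle in steps of length $\tau(t_j)\in(\tau/2,\tau]$. So any $\ceil{2/\tau}$ consecutive integers include one that is tight for $t_j$.

Let $s=\floor{n/(8D)}$, so that $s\geq n/(16D)$. For each early day choose a tight $k_j\in[k_0-2/\tau,\,k_0]$. For each late day choose a tight $k_j\in[k_0+s,\,k_0+s+2/\tau]$. Then
\[
X_i:=\sum_{j=1}^{2m}\max\{0,-e_i(t_j,k_j)\}\qquad\text{satisfies}\qquad\E_iX_i\leq2m\tau .
\]

\paragraph{\textbf{Step 3: An item received between the groups creates surplus.}}
Fix a player $i$. Let $N_i$ be the count in \eqref{eq:box} for the days $(t_m,t_{m+1}]$ and the items $(k_0,k_0+s]$. For $a\leq m<b$, put $\Delta_{ab}(k)=e_i(t_b,k)-e_i(t_a,k)$. By Step 1, there are two such pairs with
\[
\Delta_{ab}(k_0)-\Delta_{a'b'}(k_0)\geq7/4 .
\]
By \eqref{eq:box} and $D\leq\delta\tau n$,
\[
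\Delta_{ab}(k_a)\geq\Delta_{ab}(k_0)-2\delta,\qquad
\Delta_{a'b'}(k_{b'})\leq\Delta_{a'b'}(k_0)+\tfrac18+2\delta-N_i .
\]
All deficits on the days $t_j$ are at most $1$. Therefore
\begin{align*}
X_i&\geq-e_i(t_a,k_a)-e_i(t_{b'},k_{b'})\\
&\geq\Delta_{ab}(k_a)-\Delta_{a'b'}(k_{b'})-2\ \geq\ N_i-\tfrac38-4\delta\ \geq\ N_i-\tfrac12 .
\end{align*}
Since $X_i\geq0$ and $N_i$ is a nonnegative integer, $X_i\geq N_i/2$. Averaging over the players gives
\[
2m\tau\ \geq\ \frac{(t_{m+1}-t_m)s}{2n}\ \geq\ \frac{t_{m+1}-t_m}{32D},
\]
as claimed.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:one}]
The lower bound is Proposition~\ref{prop:doubling}. For the upper bound, take $m$ and $\delta$ from Lemma~\ref{lem:rigid}, and let $\tau_0\leq(64m)^{-2}$ be a fixed power of $1/2$. We count the PROP1 days $t<n$ in two cases.

\underline{Case \#1:} $\tau(t)\leq\tau_0$. Let $\tau=2^{-j}\leq\tau_0$, where $j\leq\log_2n$. The days with $\tau/2<\tau(t)\leq\tau$ can be partitioned into $O(1)$ intervals of diameter at most $\delta\tau n$. Consider the PROP1 days in one of them. As long as at least $2m$ remain, apply Lemma~\ref{lem:rigid} to the first $m$ and the last $m$, and delete these $2m$ days.

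Each deletion multiplies the diameter of the remaining set by at most $64m\tau\leq2^{-j/2}$. So there are at most $1+2(\log_2n)/j$ deletions, and the interval contains $O((\log n)/j)$ PROP1 days. The sum over $j$ is $O(\log n\log\log n)$.

\underline{Case \#2:} $\tau(t)>\tau_0$. Take a constant $M\geq4/\tau_0$ for which Lemma~\ref{lem:gain} holds with $\varepsilon=\tau_0/8$. Suppose that the PROP1 days of this case contain an $M$-cluster $Q$ of depth $2$ and diameter at most $n/M$. Then $1-w_Q$ is nonnegative and has mean at most $2\varepsilon$, so
\[
\E\,|w_Q(i,k+1)-w_Q(i,k)|\leq4\varepsilon=\tau_0/2 .
\]
On the other hand, for $t=\min Q$, \eqref{eq:mean} gives $|e_i(t,k+1)-e_i(t,k)|\geq\tau(t)>\tau_0$ for all $i$ and $k$. By \eqref{eq:slow}, the same average exceeds $\tau_0-2/M\geq\tau_0/2$, a contradiction. By Lemma~\ref{lem:count}, this case contributes $O(\log n)$ days.
\qed\end{proof}

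\section{Fairness on Prescribed Days: Depth}\label{sec:depth}
So far the planner was free to choose the fair days. Suppose instead that a nonempty set $T\subseteq[n]$ of audit days is given. Let $c_n(T)$ be the smallest integer $c\geq1$ such that some latin square is PROP$c$ on every day of $T$.

Let $\dep(T)$ be the largest depth of a $(2,1)$-cluster contained in $T$. Informally, it is the number of generations of a Cantor set that fit inside $T$.

\begin{theorem}\label{thm:depth}
There is an absolute constant $\kappa>0$ such that, for every $n$ and every nonempty $T\subseteq[n]$,
\[
\kappa\,(\dep(T)+1)\ \leq\ c_n(T)\ \leq\ 4\,(\dep(T)+1).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Take $M=2^p\geq2$ for which Lemma~\ref{lem:gain} holds with $\varepsilon=1/4$. Each of the two parts of a $(2,1)$-cluster has at most half its diameter. Descending $p$ generations in such a cluster gives $M$ subclusters with disjoint $1$-halos. In each of them, choose one subcluster $p$ generations further down. The chosen subclusters have disjoint $M$-halos. By induction, a $(2,1)$-cluster of depth $2pj$ contains an $M$-cluster of depth $j$.

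If $\dep(T)\geq p$, we first descend $p$ generations to make the diameter at most $n/M$. Lemma~\ref{lem:gain} then gives $c_n(T)\geq\frac14\floor{(\dep(T)-p)/(2p)}$. Together with $c_n(T)\geq1$, this proves the lower bound.

\emph{Upper bound.} We fix days as in Section~\ref{sec:doubling}. Call the largest absolute deficit on a fixed day its \emph{error}. We prove the following claim by induction on $r$.

\emph{Let $s<u$ be consecutive fixed days with errors at most $B$. If $T\cap(s,u)$ contains no $(2,1)$-cluster of depth $r$, then we can fix further days in $(s,u)$, including all those of $T$, with errors at most $B+4r$.}

There is nothing to do if $T\cap(s,u)$ is empty, which covers $r=0$. Otherwise, the $1$-halos of the depth-$(r-1)$ clusters in $T\cap(s,u)$ intersect pairwise. Being intervals, they all contain some day $y\in(s,u)$. Fix $y$. By \eqref{eq:interp}, its error is at most $B+1$.

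Put $x_0=u-y$. While $x_j\geq2$, put $x_{j+1}=\ceil{x_j/2}$ and fix the day $y+x_{j+1}$. It lies between the consecutive fixed days $y$ and $y+x_j$, and has $\lambda\leq2/3$ in \eqref{eq:interp}. Inductively, its error is at most
\[
(1-\lambda)(B+1)+\lambda(B+4)+1\leq B+4 .
\]
Proceed symmetrically to the left of $y$.

A set lying strictly between two consecutive fixed days of $[s,u]$ now has diameter smaller than its distance from $y$, so its $1$-halo misses $y$. Hence none of these gaps contains a depth-$(r-1)$ cluster from $T$. Applying the induction hypothesis to each gap proves the claim.

The theorem follows by taking $s=0$, $u=n$, $B=0$ and $r=\dep(T)+1$.
\qed\end{proof}

For example, the powers of two have depth at most $1$. At the other extreme, $\dep([n])=\Theta(\log n)$: a cluster of depth $r$ has $2^r$ days, and any translate of the set of subset sums of $1,4,\ldots,4^{r-1}$ is such a cluster. In particular, no constant $c$ suffices for all days and all $n$, so Open Question~1 of \cite{AS} has a negative answer.

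\section{The Exact Order: Open Questions}\label{sec:open}
Theorems~\ref{thm:main} and~\ref{thm:one} determine the exponents, but they leave gaps that are powers of $\log\log n$.

\begin{open}
Is $f_1(n)=O(\log n)$? What is the exact order of $f_c(n)$ for fixed $c\geq2$?
\end{open}

The construction of Section~\ref{sec:blocks} needs $n$ to be very large in terms of $c$. It would also be useful to know how $f_c(n)$ behaves for moderate $n$, and when $c$ grows with $n$.

\section{Related Work}\label{sec:related}

\paragraph{Repeated and temporal fair division.}
The closest work is that of Adams and Segal-Halevi \cite{AS}. The model, the link between balance and ordinal proportionality, and the first impossibility results are theirs. They also announce preliminary results by which $c=O(\log n)$ suffices on all days.

Caragiannis and Narang \cite{CN} study the fairness of repeated matchings at the end of the process. Igarashi et al.\ \cite{ILNN} combine overall fairness with fairness within each round. Cookson, Ebadian and Shah \cite{CES} add guarantees for every prefix of the days. We are not aware of earlier work in this area that maximizes the number of fair prefixes, or that treats an arbitrary set of them.

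\paragraph{Irregularities of distribution.}
Up to sign, the deficit of one player is the discrepancy function of her sequence of items. Schmidt \cite{S7} proved that the discrepancy of every sequence in the unit interval is infinitely often at least logarithmic. Tijdeman and Wagner \cite{TW} showed that prefixes of small discrepancy are rare; see also Hal\'asz \cite{Halasz}. Schmidt \cite{S6} proved that the endpoints at which the discrepancy stays below a given constant form a set whose iterated derived sets vanish after boundedly many steps. Tijdeman and Voorhoeve \cite{TV} studied the sets of endpoints on which some sequence has bounded discrepancy.

The plan of Lemma~\ref{lem:gain}, gaining a constant at each level of a hierarchy of separated scales, is Schmidt's. A bound of the shape $(\log n)^{O(c)}$ is in the spirit of these papers, and we claim no novelty for that shape. Our problem differs from theirs in that only deficits are penalized, and in that $n$ sequences must fit together into daily permutations. Our contribution is the exact exponent for this problem, including the matching construction and the exception at $c=1$, and the two-sided estimate of Theorem~\ref{thm:depth}.

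\paragraph{Stratified prefixes.}
Steinhaus asked for how long a sequence can have, for every $t$, one of its first $t$ terms in each of $t$ equal subintervals. The answer is $17$ terms \cite{BG,Warmus}. If this is required only for lengths that divide one another, there is no obstruction, as is familiar from nested Latin hypercube designs \cite{Qian}. Proposition~\ref{prop:doubling} is the latin-square version of that fact.

\paragraph{Lacunary sets.}
The decompositions in Lemma~\ref{lem:count} and Theorem~\ref{thm:depth} are modelled on lacunary sets of finite order, which appear in harmonic analysis in the work of Sj\"ogren and Sj\"olin \cite{SS}. The parameter $\dep(T)$ is a close relative of Bateman's splitting number \cite{Bateman}.

\end{document}
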